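# Off-Policy Evaluation of Recall Schedules from Irregularly-Spaced Visits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-policy evaluation with irregular visits usually changes the treatment rule and keeps the visit mechanism of the data. We ask which policies that also prescribe the time of the next visit can be evaluated when the state is a continuous-time Markov process. The worst-case rate does not depend on whether the prescribed interval $\tau$ occurs in the data. It depends on how $\tau$ compares with the shortest observable gap $x_0$. With $n$ transitions and $M$ candidate models on an arbitrary state space, the minimax error has order $1$ for $\tau\le x_0$, order $(\log M/n)^{1/2}$ for $x_0<\tau<2x_0$, and order $n^{-1/2}+\log M/n$ for $\tau>2x_0$. In the last range we obtain root-$n$ confidence intervals without positivity at $\tau$ and without smoothness in time. The estimator is built from random paths that move forward and backward in time by observable gaps. We also treat integrated rewards, lattice-valued gaps and nearly regular gaps.

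## 1 Introduction

A recall policy tells a clinician two things at each visit: which treatment to give, and when to see the patient again. Periodontal care is a standard example. A six-month recall is customary, its merit is debated, and the visits found in health records are far from evenly spaced. Chen, Lu, Yang and Bandyopadhyay (2024) developed infinite-horizon off-policy evaluation for such records, with one value based on cumulative reward and another based on integrated reward. Their policies select actions, and the conditional law of the next gap stays as it was in the data. This paper asks what the same records say about a policy that sets the gap itself.

Interventions on visit timing have been studied through Bayesian models (Guan et al., 2020; Hua et al., 2022), through G-computation under positivity of the visit times (Dong et al., 2025), and through changes of intensity (Wald et al., 2025). A prescribed interval can also be viewed as a deterministic continuous action. For such actions, Kallus and Uehara (2020) obtain an error of order $n^{-2/5}$, given a positive behavior density at the target and smoothness in the action.

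Elapsed time differs from other actions because transition kernels compose. Metelli et al. (2020) use composition to reach integer multiples of a regular time step. Markov processes sampled at random times have been estimated in parametric models (Duffie and Glynn, 2004) and for scalar diffusions (Chorowski and Trabs, 2016). We determine what composition yields without further structure on the dynamics.

Our first contribution is identification. If the gaps fill a window $[x_0,x_1]$, however narrow, then every schedule with intervals longer than $x_0$ can be evaluated. The intervals need not be observed gaps, or even sums of observed gaps. The value is Lipschitz in the law of the data, with a constant free of the state space.

Our second contribution concerns inference. Above $2x_0$, a bounded correction turns a model error $\varepsilon$ into a bias of order $\varepsilon^2$. Between $x_0$ and $2x_0$, we prove that no estimator improves on the plug-in rate in the worst case, even if the gap density is known and positive at $\tau$. To our knowledge these two thresholds are new.

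Finally, we quantify how much irregularity is needed. For lattice-valued gaps, identification is equivalent to the existence of a path in a finite graph. For gaps spread over a window of width $w$, the effective sample size is $nw^2$.

Several ingredients have precedents. Forward and backward steps are the zigzags of Isbell (1966) in semigroup theory. Root-$n$ estimation of the density of a sum (Frees, 1994) is an analogue of our construction when all steps go forward. We use the likelihood analysis of model-based offline learning (Uehara and Sun, 2022) and debiasing with sample splitting (Chernozhukov et al., 2018). Our lower bounds are in the spirit of Balakrishnan, Kennedy and Wasserman (2023). Identified functionals of unidentified nuisance functions are studied in another setting by Bennett et al. (2022).

Section 2 gives the framework. Sections 3 and 4 treat cumulative and integrated reward, Section 5 treats nearly regular gaps, and Section 6 discusses limitations. All proofs are in the Supplementary Material.

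## 2 Markovian decision process with prescribed recall intervals

### 2.1 Notations and value functions

Let $\mathbb S$ be a standard Borel state space and $\mathbb A$ a finite action set. While action $a$ is in force, the state moves over a time $t$ according to a Markov kernel $P_t^a(s,ds')$, jointly measurable in $(t,s)$. Kernels act on measures written to their left and on functions written to their right. The reward at time $t$ is $r\{S(t)\}$ for a known function $r:\mathbb S\to[0,1]$.

Let $\mathbb T\subset(0,\infty)$ be a finite menu of recall intervals, with smallest element $\tau_*$. Start at $T_0=0$ with $(S_0,X_0)$ drawn from a known reference distribution $\mathcal G$. At visit $k$, the policy sees the state $S_k$ and the last gap $X_k$. It chooses $(A_k,X_{k+1})=(a,\tau)\in\mathbb A\times\mathbb T$ with probability $\pi(a,\tau\mid S_k,X_k)$, and the next visit is at $T_{k+1}=T_k+\tau$.

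For $0<\gamma<1$, define the discounted occupancy measures
$$\nu_{a\tau}(B)=\sum_{k\ge0}E^\pi\big[\gamma^{T_k}I(S_k\in B,\ A_k=a,\ X_{k+1}=\tau)\big].$$
Their total mass is at most $(1-\gamma^{\tau_*})^{-1}$. The values based on cumulative and integrated reward are
$$V=E^\pi\sum_{k\ge1}\gamma^{T_k}r(S_k)=\sum_{a,\tau}\gamma^\tau\nu_{a\tau}P^a_\tau r,\tag{1}$$
$$V_{\mathcal I}=E^\pi\int_0^\infty\gamma^tr\{S(t)\}\,dt=\sum_{a,\tau}\int_0^\tau\gamma^t\nu_{a\tau}P_t^ar\,dt.\tag{2}$$
We write $V(s,x)$ and $V_{\mathcal I}(s,x)$ for the values started from $(s,x)$.

### 2.2 Assumptions

The data are $n$ independent copies of a transition $O=(S,A,X,S')$, for instance one per patient. Here $X$ is the gap between the visits at which $S$ and $S'$ are recorded.

**(A1)** (Markov in continuous time) For each $a$, $P_0^a$ is the identity and $P^a_{t+u}=P_t^aP_u^a$. The law of $O$ is
$$\mathbb P(ds,a,dx,ds')=\mu_a(ds)\,f(x\mid s,a)\,dx\,P_x^a(s,ds').$$

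**(A2)** (State-action overlap) $\nu_{a\tau}P_u^a\le C_0\,\mu_a$ for all $a$, $\tau$ and $0\le u\le\tau$.

**(A3)** (A window of gaps) $f(x\mid s,a)\ge c_0>0$ on $J=[x_0,x_1]$, where $0\le x_0<x_1$.

A *model* is a triple $\mathsf m=(\mu,f,P)$. Constants written $C$ depend only on $\gamma,\mathbb T,|\mathbb A|,J,c_0$ and $C_0$.

*Remark 1.* Assumption A1 is a special case of Scheme 2 of Chen et al. (2024). The gap may depend on outcomes and actions already observed, and the added requirement is the Chapman–Kolmogorov equation. Assumption A2 asks that the data cover the states through which the target policy passes. Nothing is assumed about $f$ near the elements of $\mathbb T$.

### 2.3 Zigzags and example schedules

A *zigzag* to a possibly random time $T$ is a random sequence
$$0=U_0,\ U_1,\ \dots,\ U_m=T$$
in $[0,T]$, with $m$ nonrandom, whose step lengths $D_j=|U_j-U_{j-1}|$ have bounded densities $g_j$ that vanish outside $J$. Let $L_j=\min(U_{j-1},U_j)$ be the left end of step $j$, and let $\varsigma_j=\operatorname{sign}(U_j-U_{j-1})$ be its direction.

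The zigzag is *anchored* if each $L_j$ either is identically zero or has the law of the endpoint of some zigzag. Zigzags are chosen by the analyst, and $\mathsf E$ denotes expectation over them alone.

**Lemma 1.** *(i) Every random time with values in a compact subset of $(x_0,\infty)$ has a zigzag. (ii) Every constant $\tau>2x_0$ has an anchored zigzag. (iii) If $x_0=0$, a time uniform on $(0,\tau)$ has an anchored zigzag.*

**Lemma 2.** *For any two Markov semigroups $P,\widehat P$ and any zigzag to $T$,*
$$P_T-\widehat P_T=\sum_{j=1}^m\varsigma_j\,P_{L_j}\,(P_{D_j}-\widehat P_{D_j})\,\widehat P_{T-L_j-D_j}.\tag{3}$$

**Example 1.** Suppose all gaps lie between three and four months. A five-month interval is not a sum of observable gaps. However, the path $0\to4\to1\to5$ gives
$$P_5-\widehat P_5=(P_4-\widehat P_4)\widehat P_1-P_1(P_3-\widehat P_3)\widehat P_1+P_1(P_4-\widehat P_4).$$
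A model that is accurate at three and four months is therefore accurate at five. It may be entirely wrong at one month.

**Example 2.** With the same gaps, seven months is reached by $0\to D\to7$, with $D$ uniform on $[3.25,3.75]$. This zigzag is anchored. Its intermediate time is one at which the law of the state can itself be estimated.

## 3 Policy evaluation based on cumulative reward

### 3.1 Utilizing a fitted model

Let $\widehat{\mathsf m}=(\widehat\mu,\widehat f,\widehat P)$ be a fitted model satisfying A1. Hats denote quantities computed under it, so $\widehat V$ is the plug-in estimate. For finite measures, write $H^2(\alpha,\beta)=\int(\sqrt{d\alpha}-\sqrt{d\beta})^2$. We measure the error of the fit by
$$\varepsilon=H(\mathbb P,\widehat{\mathbb P}),$$
which involves only the law of the observed data.

### 3.2 Utilizing a zigzag correction

Suppose $\widehat{\mathsf m}$ also satisfies A2 and A3 and is fitted on an independent sample. Fix $(a,\tau)$, and let $\widehat\rho_u$ be a jointly measurable version of $d(\widehat\nu_{a\tau}\widehat P_u^a)/d\widehat\mu_a$ with values in $[0,C_0]$. For a zigzag $U$ to $T\le\tau$ and a bounded function $h$, define
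$$\varphi_{a\tau}[U,h](O)=I(A=a)\sum_{j=1}^m\frac{g_j(X)}{\widehat f(X\mid S,a)}\,\mathsf E\Big[\varsigma_j\gamma^T\widehat\rho_{L_j}(S)\big\{\widehat P^a_{T-L_j-D_j}h(S')-\widehat P^a_{T-L_j}h(S)\big\}\ \Big|\ D_j=X\Big].$$
The expression is zero when $X\notin J$. Each summand uses the observed transition to estimate one step of (3).

When $\tau_*>2x_0$, let $U^\tau$ be the anchored zigzag to $\tau$ from Lemma 1(ii). The corrected estimate is
$$\widetilde V=\widehat V+\frac1n\sum_{i=1}^n\varphi(O_i),\qquad\varphi=\sum_{a,\tau}\varphi_{a\tau}\big[U^\tau,\ r+\widehat V(\cdot,\tau)\big].$$
The zigzags do not change with $n$, so the correction needs no shrinking bandwidth.

### 3.3 Asymptotic properties

**Theorem 1.** *Suppose $\mathsf m$ satisfies A1–A3 and $\tau_*>x_0$. Then $|\widehat V-V|\le C\varepsilon$ for every $\widehat{\mathsf m}$ satisfying A1. In particular, $V$ is identified.*

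Let $\sigma^2$ be the variance of $\varphi(O)$ given $\widehat{\mathsf m}$, and let $\widehat\sigma^2$ be the corresponding sample variance.

**Theorem 2.** *Suppose $\mathsf m$ and $\widehat{\mathsf m}$ satisfy A1–A3 and $\tau_*>2x_0$. Then $|\varphi|\le C$ and*
$$\big|E(\widetilde V\mid\widehat{\mathsf m})-V\big|\le C\varepsilon^2.$$
*If $\varepsilon=o_p(n^{-1/4})$ and $1/\sigma=O_p(1)$, then $n^{1/2}\widehat\sigma^{-1}(\widetilde V-V)\overset d\to N(0,1)$.*

*Remark 2.* The function $\varphi$ may involve $\widehat P_t$ at times $t<x_0$, about which the data may say nothing. Theorem 2 requires neither these kernels nor $\varphi$ to converge. The rate condition also allows infinite-dimensional models. For example, Hellinger metric entropy $O(\eta^{-p})$ at scale $\eta$ permits $\varepsilon=O_p(n^{-1/(2+p)})$ (Birgé, 1983), so $p<2$ suffices.

We next show that both thresholds are sharp. Define
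$$\mathcal R(n,M)=\sup\ \inf_{\check V}\ \max_{\mathsf m\in\mathcal M}E_{\mathsf m}|\check V-V_{\mathsf m}|.$$
The supremum is over $\mathbb S,r,\mathcal G,\pi$ and all classes $\mathcal M$ of at most $M$ models satisfying A1–A3. The estimator $\check V$ knows these objects and sees $n$ transitions.

**Theorem 3.** *Let $c_0(x_1-x_0)\le1$ and $C_0\ge4/(1-\gamma^{\tau_*})$. Uniformly over $2\le M\le e^n$,*
$$\mathcal R(n,M)\asymp\begin{cases}1,&\tau_*\le x_0,\\[2pt] \sqrt{\log M/n},&x_0<\tau_*<2x_0,\\[2pt] n^{-1/2}+\log M/n,&\tau_*>2x_0.\end{cases}$$
*The second and third rates are attained by $\widehat V$ and $\widetilde V$, respectively, with a maximum likelihood fit. The lower bounds hold with $\mu$ known, and with $X$ independent of $(S,A)$ and having any prescribed density that satisfies A3 and vanishes on $(0,x_0)$.*

For instance, let $\log M\asymp n^{1/3}$. The model can then be learned at rate $n^{-1/3}$, well within the usual $n^{-1/4}$ requirement for debiasing. The value is root-$n$ estimable above $2x_0$, but its minimax error between $x_0$ and $2x_0$ remains $n^{-1/3}$.

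## 4 Policy evaluation based on integrated reward

The value (2) involves $P_t^a$ for $t$ near zero. If $x_0=0$, let $\bar U^\tau$ be the zigzag from Lemma 1(iii), and put
$$\varphi_{\mathcal I}=\sum_{a,\tau}\Big\{\varphi_{a\tau}\big[U^\tau,\widehat V_{\mathcal I}(\cdot,\tau)\big]+\tau\,\varphi_{a\tau}[\bar U^\tau,r]\Big\}.$$

If $x_0>0$, each visit is followed by a period of length $x_0$ in which no observation need occur. The resulting ambiguity grows only with the number of changes of treatment, and not with the number of visits. Write
$$W=\sum_{k\ge1}E^\pi\big[\gamma^{T_k}I(A_k\ne A_{k-1})\big],\qquad b_0=\int_0^{x_0}\gamma^t\,dt.$$

**Theorem 4.** *(i) If $x_0=0$, Theorem 2 holds with $V_{\mathcal I},\widehat V_{\mathcal I},\varphi_{\mathcal I}$ in place of $V,\widehat V,\varphi$.*

*(ii) Let $0<x_0<\tau_*$. If two models satisfy A1–A3 and have the same observed law, their integrated values differ by at most $(1+2W)b_0$. Under the conditions on $c_0,C_0$ in Theorem 3, there is such a pair with $W=0$ whose integrated values differ by more than $b_0/2$.*

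## 5 Policy evaluation with nearly regular gap times

First let the gap take values in a finite set $\mathbb X$ of positive integers, each with conditional probability at least $c_0$. This replaces A3, and $f$ is now a probability mass function. For an integer $\tau$, let $\Gamma_\tau$ be the graph on $\{0,\dots,\tau\}$ that joins $u$ and $v$ when $|u-v|\in\mathbb X$.

**Theorem 5.** *Let $\mathbb T$ consist of integers. If $0$ and $\tau$ are connected in $\Gamma_\tau$ for every $\tau\in\mathbb T$, the conclusion of Theorem 1 holds, with $C$ depending on $\mathbb X$ in place of $J$.*

*If they are not connected for some $\tau$, the value of constant recall $\tau$ is not identified: two models satisfying A1 and A2, for some finite $C_0$, have the same observed law and different values.*

Thus exactly regular data identify only multiples of their own gap. Gaps of three and five months identify a seven-month schedule, through $0\to5\to2\to7$, but do not identify a four-month schedule.

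Fine and Wilf (1965) proved that a word of length at least $p+q-1$ with coprime periods $p$ and $q$ is constant. Apply this to the component labels of $\Gamma_\tau$. It shows that coprime gaps $p$ and $q$ identify every integer $\tau\ge p+q-2$. Sums of gaps alone cover all integers only from $(p-1)(q-1)$ onward.

The last result returns to continuous gaps and lets their window shrink.

**Theorem 6.** *Fix $x_0>0$ and $\mathbb T=\{\tau\}$, where $\tau>x_0$ is not a multiple of $x_0$. Let $J=[x_0,x_0+w]$ and $c_0=1/w$. For a sufficiently large fixed $C_0$, uniformly over $n$ and all sufficiently small $w$,*
$$\mathcal R(n,2)\asymp\min\{1,\ (nw^2)^{-1/2}\}.$$

## 6 Discussion

Irregular spacing is what makes new recall schedules estimable. A window of observed gaps identifies every longer interval, and supports debiased inference once the interval exceeds two shortest gaps.

The results have several limits. Assumption A1 excludes visits triggered by unobserved changes since the last visit, and the target policy is assumed to be followed. The lower bounds are worst-case statements and use dynamics that vary rapidly in time, so smoothness restrictions may allow better rates. At the single point $\tau_*=2x_0$, our proofs only place $\mathcal R(n,M)$ between the last two rates of Theorem 3. We have not optimized the variance over zigzags or studied finite-sample performance.

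# Supplementary Material

Section A.1 proves Lemmas 1–2. Section A.2 proves the theorems using three auxiliary lemmas, which are proved in Section A.3.

## A Proofs for lemmas and theorems

### A.1 Proof of Lemmas 1–2

**Proof of Lemma 1.** (i) Let $T\in[t_1,t_2]$ with $t_1>x_0$. Fix $p\in(x_0,\min\{x_1,t_1\})$ and an integer $N\ge2$ with $(t_2-p)/N<x_1-p$. Put $d=(T-p)/N$ and consider the path
$$0,\ p+d,\ d,\ p+2d,\ 2d,\ \dots,\ (N-1)d,\ p+Nd=T.\tag{A.1}$$
Its step lengths $p$ and $p+d$ lie in a compact subset of $(x_0,x_1)$. Its interior points are at distance at least $(t_1-p)/N$ from both $0$ and $T$.

Add independent uniform $(-\eta,\eta)$ noise to the interior points. For small $\eta$, the path stays in $[0,T]$, the directions are unchanged, and the lengths stay in $J$. Every step has a perturbed endpoint, so its length has density at most $1/(2\eta)$.

(ii) Choose $p_0\in(x_0,\min\{x_1,\tau-x_0\})$. Step from $0$ to $p_0$, and then follow the path (A.1) for $T=\tau-p_0>x_0$, shifted by $p_0$. Perturb all interior points as before. Then $L_1=0$, and every other $L_j$ lies in $[p_0-\eta,\tau]\subset(x_0,\infty)$. By (i), the zigzag is anchored.

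(iii) Take $U_j=jT/m$ with $m\ge\tau/x_1$. Each step is uniform on $(0,\tau/m)\subset J$. For $j\ge2$, $L_j$ is the endpoint of the first $j-1$ steps. ∎

**Proof of Lemma 2.** Put $\Phi(u)=P_u\widehat P_{T-u}$ for $0\le u\le T$. The semigroup property gives
$$\Phi(L_j+D_j)-\Phi(L_j)=P_{L_j}(P_{D_j}-\widehat P_{D_j})\widehat P_{T-L_j-D_j}.$$
Multiplied by $\varsigma_j$, the left side becomes $\Phi(U_j)-\Phi(U_{j-1})$. The sum telescopes to $\Phi(T)-\Phi(0)$. ∎

### A.2 Proofs of Theorems 1–6

The distance $H$ is a metric on finite measures. It does not increase under marginalization, or when a common measure is added to both arguments. For kernels $K,K'$ and a function $h$,
$$H^2(\alpha K,\beta K)\le\|K1\|_\infty H^2(\alpha,\beta),\qquad H^2(\alpha K,\alpha K')\le\int H^2\{K(s,\cdot),K'(s,\cdot)\}\,\alpha(ds),\tag{A.2}$$
$$\Big(\int|h|\,d|\alpha-\beta|\Big)^2\le2H^2(\alpha,\beta)\int h^2\,d(\alpha+\beta).\tag{A.3}$$
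The inequalities (A.2) follow by marginalizing the joint measures, and (A.3) follows from the Cauchy–Schwarz inequality.

Regard $\nu=(\nu_{a\tau})$ as one measure on $\mathbb S\times\mathbb A\times\mathbb T$. It satisfies
$$\nu=\nu_0+\nu K,\qquad K(s,a,\tau;ds',a',\tau')=\gamma^\tau P_\tau^a(s,ds')\,\pi(a',\tau'\mid s',\tau).\tag{A.4}$$
Here $\nu_0$ is the law of $(S_0,A_0,X_1)$, which does not depend on the model.

**Lemma A.1.** *Under the conditions of Theorem 1, $H(\nu,\widehat\nu)\le C\varepsilon$. Moreover, for every $(a,\tau)$ and every zigzag to $T\le\tau+x_0$,*
$$\mathsf E\,H^2(\nu_{a\tau}P_T^a,\ \widehat\nu_{a\tau}\widehat P_T^a)\le C\varepsilon^2.$$

**Lemma A.2.** *Under the conditions of Theorem 2, for every anchored zigzag $U$ to $T\le\tau$,*
$$\Big|\int\varphi_{a\tau}[U,h]\,d\mathbb P-\mathsf E\,\gamma^T\nu_{a\tau}(P_T^a-\widehat P_T^a)h\Big|\le C\|h\|_\infty\varepsilon^2.$$

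In these two lemmas $C$ also depends on the zigzags. Those used for Theorems 1 and 2 depend only on $\mathbb T$ and $J$.

**Proof of Theorem 1.** By Lemma 1(i), Lemma A.1 applies with $T=\tau$. Now use (1) and (A.3) with $h=r$. ∎

**Proof of Theorem 2.** Let $\widehat Q(s,a,\tau)=\gamma^\tau\widehat P_\tau^a\{r+\widehat V(\cdot,\tau)\}(s)$. By (A.4),
$$\widehat V=\nu_0\widehat Q=\nu\widehat Q-\nu K\widehat Q,\qquad K\widehat Q(s,a,\tau)=\gamma^\tau P_\tau^a\widehat V(\cdot,\tau)(s).$$
Subtracting from (1) gives
$$V-\widehat V=\sum_{a,\tau}\gamma^\tau\nu_{a\tau}(P_\tau^a-\widehat P_\tau^a)\{r+\widehat V(\cdot,\tau)\}.\tag{A.5}$$
Lemma A.2 now yields the bias bound.

The function $\varphi$ is bounded because $g_j$, $\widehat\rho$ and $\widehat V$ are bounded and $\widehat f\ge c_0$ on $J$. Given $\widehat{\mathsf m}$, the Berry–Esseen theorem places the standardized mean of the $\varphi(O_i)$ within Kolmogorov distance $C/(\sigma\sqrt n)$ of $N(0,1)$. Boundedness also gives $\widehat\sigma^2-\sigma^2=O_p(n^{-1/2})$. Since $\sqrt n\,\varepsilon^2/\sigma=o_p(1)$, Slutsky's theorem completes the proof. ∎

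The lower bounds use the following form of the standard mixture argument.

**Lemma A.3.** *Let $\kappa\ge1$ be an integer and $\delta^2=\log(1+\kappa/8)/(3n)$. Suppose that models indexed by $\theta=\pm1$ and $1\le j\le\kappa$ have values $v+\theta\Delta$. Suppose also that their observed laws have densities $\ell_{\theta j}$ with respect to a common law $\mathbb P_0$, with*
$$E_0\ell_{\theta j}^2\le1+3\delta^2,\qquad E_0\ell_{\theta j}\ell_{\theta j'}\le1+\frac1{10n}\quad(j\ne j').$$
*Then every estimator has mean absolute error at least $|\Delta|/2$ in one of these models.*

Every construction below uses a single action and a constant recall $\tau$, so $\mathcal G$ can be treated as a law on $\mathbb S$. If $\mathcal GP_t\le c\mu$ for all $t$, then A2 holds with $C_0=c/(1-\gamma^\tau)$. The symbol $\partial$ denotes an absorbing state with $r(\partial)=0$.

**Proof of Theorem 3.**

*Step 1. Upper bounds.* By Markov's inequality for the square root of the likelihood ratio, a model at squared distance $t$ from the truth has likelihood at least that of the truth with probability at most $(1-t/2)^n$. The maximum likelihood fit therefore satisfies
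$$\Pr(\varepsilon^2>t)\le Me^{-nt/2},\qquad E\varepsilon^2\le2(1+\log M)/n.$$
Theorem 1 gives the second rate. Theorem 2, with the sample split in half, gives the third. Boundedness of $V$ gives the first rate and covers $n=1$.

For the lower bounds put $\tau=\tau_*$. Unless stated otherwise, take $\kappa=\lfloor M/2\rfloor$. Then $\delta\le1$ and $\delta^2\asymp\log M/n$.

*Step 2. The range $x_0<\tau<2x_0$.* The state is either $\partial$ or a pair $(u,z)$, with a clock $u\in[0,2x_0)$ and an angle $z\in\mathbb R/2\pi\mathbb Z$. Let $\omega_j=2\pi Nj/\tau$ for a large integer $N$. Over a time $t$, model $(\theta,j)$ sends $(u,z)$ to $\partial$ if $u+t\ge2x_0$, and otherwise to
$$\big(u+t,\ z+\omega_jt+\zeta\,I(u<x_0\le u+t)\big).$$
Here $\zeta$ is an independent angle with density $(1+\theta\delta\cos\zeta)/(2\pi)$. In words, the angle rotates and is shaken once, when the clock reaches $x_0$. This defines a Markov semigroup.

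Let $\mu$ put mass $1/2$ at $\partial$ and spread the rest uniformly over the pairs. Let $\mathcal G$ have density $1+\cos z$ with respect to the uniform law on pairs, and let $r=(1+\cos z)/2$. A uniform angle stays uniform, so $\mathcal GP_t\le4\mu$.

Every transition of length at least $x_0$ that avoids $\partial$ includes the shake. Since $2\tau>2x_0$, only the first visit earns a reward. Since $\omega_j\tau\in2\pi\mathbb Z$,
$$V=\gamma^\tau\Big(1-\frac\tau{2x_0}\Big)\Big(\frac12+\frac{\theta\delta}8\Big).$$

Let $\mathbb P_0$ be the observed law when $\zeta$ is uniform. It does not depend on $j$, because $X\ge x_0$. We have
$$\ell_{\theta j}=1+\theta\delta\,I(u+X<2x_0)\cos(z'-z-\omega_jX),$$
$$E_0\ell_{\theta j}\ell_{\theta j'}=1+\tfrac12\delta^2E_0\big[I(u+X<2x_0)\cos\{(\omega_j-\omega_{j'})X\}\big].$$
For $j\ne j'$, the last expectation tends to zero as $N\to\infty$, by the Riemann–Lebesgue lemma. Lemma A.3 gives a lower bound of order $\delta$.

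*Step 3. The other two ranges.* Fix $N\ge2$ and $\delta_1,\delta_2\in[0,1]$. The state consists of a clock running modulo $\tau/N$ and cells $y_0,\dots,y_N$. The end cells take values in $\{\pm1\}$ and the others in $\{\pm1\}^\kappa$. Each time the clock completes a cycle, model $(\theta,j)$ draws new cells, conditionally independently, as follows:

- $y_0'$ is uniform;
- $y_1'$ has density $1+\delta_1y_0y'_{1,j}$ with respect to the uniform law;
- $y_l'=y_{l-1}$ for $2\le l\le N-1$;
- $y_N'$ has density $1+\theta\delta_2y_{N-1,j}\,y_N'$ with respect to the uniform law.

The uniform law $\mu$ on states is invariant. Take $\mathcal G=(1+y_0)\mu$ and $r=(1+y_N)/2$, so that $\mathcal GP_t\le2\mu$. A time $\tau$ contains exactly $N$ updates. After more than $N$ updates, the cells are uniform whatever their starting values. Hence
$$V=\frac{\gamma^\tau}{2(1-\gamma^\tau)}+\frac{\theta\gamma^\tau\delta_1\delta_2}2.$$

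Let $i$ be the number of updates in an observed gap, and now let primes denote the cells of $S'$. With $\mathbb P_0$ given by $\delta_1=\delta_2=0$,
$$\ell_{\theta j}=\begin{cases}(1+\delta_1y_0y'_{i,j})(1+\theta\delta_2y_{N-i,j}\,y_N'),&1\le i<N,\\ 1+\theta\delta_1\delta_2y_0y_N',&i=N,\\ 1,&\text{otherwise.}\end{cases}$$
In the first case, $y_0,y_i',y_{N-i},y_N'$ are independent and uniform under $\mathbb P_0$. Therefore
$$E_0\ell_{\theta j}^2\le(1+\delta_1^2)(1+\delta_2^2),\qquad E_0\ell_{\theta j}\ell_{\theta j'}\le1+\Pr(|X-\tau|<\tau/N)\quad(j\ne j').$$
The last probability tends to zero as $N\to\infty$. We apply Lemma A.3 three times.

(a) Take $\delta_1=\delta_2=\delta$ and $N$ large. This gives a lower bound of order $\log M/n$.

(b) Take $\kappa=1$, $\delta_1=1$ and $\delta_2=\delta\asymp n^{-1/2}$, and use $(\delta_1,\delta_2)=(1,0)$ as the reference law. The likelihood ratio lies within $\delta$ of one, so its second moment is at most $1+\delta^2$. This gives order $n^{-1/2}$.

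(c) If $\tau\le x_0$, take $\kappa=1$ and $\delta_1=\delta_2=1$. Then $E_0\ell_{\theta1}^2\le1+3\Pr(X<\tau+\tau/N)$, which tends to one as $N\to\infty$. This gives order $1$. ∎

**Proof of Theorem 4.** (i) The argument for (A.5) gives
$$V_{\mathcal I}-\widehat V_{\mathcal I}=\sum_{a,\tau}\nu_{a\tau}\Big\{\gamma^\tau(P_\tau^a-\widehat P_\tau^a)\widehat V_{\mathcal I}(\cdot,\tau)+\int_0^\tau\gamma^t(P_t^a-\widehat P_t^a)r\,dt\Big\}.$$
Apply Lemma A.2 to $U^\tau$ and $\bar U^\tau$, and finish as in Theorem 2.

(ii) Call the two models $\mathsf m$ and $\widehat{\mathsf m}$, so that $\varepsilon=0$. Lemma A.1 gives $\nu=\widehat\nu$ and $\nu_{a\tau}P_t^a=\nu_{a\tau}\widehat P_t^a$ for $x_0<t\le\tau+x_0$. Put
$$\alpha_a=\sum_\tau\nu_{a\tau},\qquad\beta_a=\sum_\tau\gamma^\tau\nu_{a\tau}P_\tau^a.$$
The equalities at times $\tau$ and $\tau+t$ imply $\beta_aP_t^a=\beta_a\widehat P_t^a$ for $0\le t\le x_0$. By (2),
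$$V_{\mathcal I}-\widehat V_{\mathcal I}=\sum_a\int_0^{x_0}\gamma^t(\alpha_a-\beta_a)(P_t^a-\widehat P_t^a)r\,dt.$$
Moreover,
$$(\alpha_a-\beta_a)(B)=\Pr(S_0\in B,A_0=a)+\sum_{k\ge1}E^\pi\big[\gamma^{T_k}I(S_k\in B)\{I(A_k=a)-I(A_{k-1}=a)\}\big].$$
The total variation norms of these signed measures sum to at most $1+2W$. Since $|(P_t^a-\widehat P_t^a)r|\le1$, the upper bound follows.

For the example, use a clock on $[0,x_0)$ that ends in $\partial$, and a mark that jumps from $0$ to $1$ at rate $\lambda$. Let $r$ be the mark. Let $\mathcal G$ have a uniform clock and mark $0$, and let $\mu$ be half uniform and half at $\partial$. Then $\mathcal GP_t\le4\mu$. With gaps uniform on $J$, every observed $S'$ equals $\partial$, whatever the value of $\lambda$. However,
$$V_{\mathcal I}=\int_0^{x_0}\gamma^t(1-t/x_0)(1-e^{-\lambda t})\,dt.$$
This is zero at $\lambda=0$. It exceeds $b_0/2$ for large $\lambda$, because $\gamma^t$ and $1-t/x_0$ are both strictly decreasing. ∎

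**Proof of Theorems 5 and 6.**

*Step 1. Upper bounds.* For Theorem 5, replace Lebesgue measure on $J$ by counting measure on $\mathbb X$. A path in $\Gamma_\tau$ is then a zigzag, and the proof of Theorem 1 is unchanged.

For Theorem 6, use (A.1) with
$$p=x_0+w/4,\qquad N=\lceil4(\tau-p)/w\rceil,\qquad\eta=w/16.$$
For small $w$ we have $w/8\le d\le w/4$. This gives a zigzag with $m=O(1/w)$ and $\|g_j\|_\infty/c_0\le8$. The proof of Theorem 1 depends on $J$ and $c_0$ only through (A.8) below, so its constant is $O(1/w)$. The maximum likelihood bound and boundedness of $V$ give the stated rate.

*Step 2. A common construction.* Fix $0<b\le\tau$ and a 1-Lipschitz function $\psi$ on $[0,\tau+b)$. The state has a clock $u$ on that interval, ending in $\partial$, and a mark $y\in\{-1,0,1\}$. In model $\theta=\pm1$, mark $0$ jumps to $\pm1$ at rates $\{1\pm\theta\psi'(u)\}/2$. A nonzero mark changes sign at rate $1/2$.

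Start from $(u,0)$, and let $u+t<\tau+b$. The mark at time $t$ is zero with probability $e^{-t}$. Its mean $\bar y$ solves $\bar y'(t)=-\bar y(t)+\theta e^{-t}\psi'(u+t)$, so
$$\bar y(t)=\theta e^{-t}\{\psi(u+t)-\psi(u)\}.\tag{A.6}$$
Transitions from nonzero marks do not depend on $\theta$ or $\psi$.

Let $\mathcal G$ have mark $0$ and a clock uniform on $[0,b)$. Let $r=(1+y)/2$, and let $\mu$ be half uniform and half at $\partial$. Then $\mathcal GP_t\le6(1+\tau/b)\mu$, and
$$V=\frac{\gamma^\tau}2+\frac{\theta\gamma^\tau e^{-\tau}}{2b}\,\Lambda(\psi),\qquad\Lambda(\psi)=\int_0^b\{\psi(u+\tau)-\psi(u)\}\,du.$$

*Step 3. Lower bounds.* For Theorem 5 take $b=1$. Let $\psi(u)=\operatorname{dist}(u,\mathbb Z)$ if $\lfloor u\rfloor$ is in the component of $\tau$ in $\Gamma_\tau$, and let $\psi(u)=0$ otherwise. Then (A.6) vanishes for all $t\in\mathbb X$, so the observed laws agree. The values differ because $\Lambda(\psi)=1/4$.

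For Theorem 6 take $b=x_0/2$. Since $\tau/x_0$ is not an integer, $\Lambda$ does not vanish on the complex exponential of period $x_0$. Hence there is a real, 1-Lipschitz, $x_0$-periodic function $\psi_0$ with $\Lambda(\psi_0)\ne0$.

Put $\psi=\lambda\psi_0$ with $0<\lambda\le1$. For $t\in J$, periodicity gives $|\psi(u+t)-\psi(u)|\le\lambda w$. By (A.6), the likelihood ratio against $\psi=0$ has second moment at most $1+\lambda^2w^2/(1-e^{-x_0})$. Apply Lemma A.3 with $\kappa=1$ and with $\lambda$ a small constant multiple of $\min\{1,(nw^2)^{-1/2}\}$. ∎

### A.3 Proof of Lemmas A.1–A.3

**Proof of Lemma A.1.** Let $\Pi$ be the law of $(S,A,X)$, and put
$$e(s,a,x)=H^2\{P_x^a(s,\cdot),\widehat P_x^a(s,\cdot)\}.$$
Marginalization gives $H(\Pi,\widehat\Pi)\le\varepsilon$. By the triangle inequality,
$$\int e\,d\Pi=H^2(\Pi\otimes P,\Pi\otimes\widehat P)\le\{\varepsilon+H(\widehat\Pi,\Pi)\}^2\le4\varepsilon^2.$$
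Likewise, $\int e\,d\widehat\Pi\le4\varepsilon^2$.

Each step has $L_j\le T-x_0\le\tau$. Assumptions A2 and A3 therefore give
$$\mathsf E\int e(s,a,D_j)\,(\nu_{a\tau}P^a_{L_j})(ds)\le C_0\iint e(s,a,x)g_j(x)\,dx\,\mu_a(ds)\le\frac{4C_0\|g_j\|_\infty}{c_0}\,\varepsilon^2.\tag{A.7}$$

Let $\Phi(u)=P_u^a\widehat P_{T-u}^a$. By (A.2), $H^2\{\nu_{a\tau}\Phi(U_j),\nu_{a\tau}\Phi(U_{j-1})\}$ is at most the integral inside the first expectation in (A.7). The triangle inequality along the zigzag yields
$$\mathsf E\,H^2(\nu_{a\tau}P_T^a,\nu_{a\tau}\widehat P_T^a)\le4C_0\,m^2\max_j\frac{\|g_j\|_\infty}{c_0}\,\varepsilon^2.\tag{A.8}$$

The measures $\nu K$ and $\nu\widehat K$ are obtained from $(\nu_{a\tau}P_\tau^a)_{a,\tau}$ and $(\nu_{a\tau}\widehat P_\tau^a)_{a,\tau}$ by one common kernel of mass at most one. Thus (A.8), applied with $T=\tau$ for each $\tau\in\mathbb T$, gives $H(\nu K,\nu\widehat K)\le C\varepsilon$. By (A.4) and (A.2),
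$$H(\nu,\widehat\nu)\le H(\nu K,\widehat\nu\widehat K)\le C\varepsilon+\gamma^{\tau_*/2}H(\nu,\widehat\nu).$$
This proves the first claim. The second follows from (A.8) and $H(\nu_{a\tau}\widehat P_T^a,\widehat\nu_{a\tau}\widehat P_T^a)\le H(\nu,\widehat\nu)$. ∎

**Proof of Lemma A.2.** Assume $\|h\|_\infty\le1$ and drop the indices $a,\tau$. Put
$$Z_j=(P_{D_j}-\widehat P_{D_j})\widehat P_{T-L_j-D_j}h.$$
By (A.3), $Z_j(s)^2\le4e(s,a,D_j)$. Integrating first over $S'$ and then over $X$ gives
$$\int\varphi[U,h]\,d\mathbb P=\sum_j\mathsf E\,\varsigma_j\gamma^T\int Z_j(s)\,\widehat\rho_{L_j}(s)\,\frac{f(D_j\mid s)}{\widehat f(D_j\mid s)}\,\mu(ds).$$
By Lemma 2, the quantity to be approximated is $\sum_j\mathsf E\,\varsigma_j\gamma^T\nu P_{L_j}Z_j$. The difference is $\sum_j\mathsf E\,\varsigma_j\gamma^T(I_j+I_j')$, where
$$I_j=\int Z_j\,d(\widehat\nu\widehat P_{L_j}-\nu P_{L_j}),$$
$$I_j'=\int\frac{Z_j(s)\,\widehat\rho_{L_j}(s)}{\widehat f(D_j\mid s)}\,\big\{f(D_j\mid s)\mu(ds)-\widehat f(D_j\mid s)\widehat\mu(ds)\big\}.$$

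By (A.3) and the Cauchy–Schwarz inequality,
$$(\mathsf E|I_j|)^2\le2\,\mathsf E\,H^2(\nu P_{L_j},\widehat\nu\widehat P_{L_j})\cdot\mathsf E\int Z_j^2\,d(\nu P_{L_j}+\widehat\nu\widehat P_{L_j}).$$
The first expectation is at most $C\varepsilon^2$ by Lemma A.1. This is the only place where anchoring is used. The second is at most $C\varepsilon^2$ by (A.7) and its counterpart for $\widehat{\mathsf m}$.

Finally, the bounds on $\widehat\rho$, $\widehat f$ and $g_j$, followed by (A.3), give
$$\mathsf E|I_j'|\le C\int\sqrt e\,d|\Pi-\widehat\Pi|\le C\,H(\Pi,\widehat\Pi)\Big\{\int e\,d(\Pi+\widehat\Pi)\Big\}^{1/2}\le C\varepsilon^2.\qquad∎$$

**Proof of Lemma A.3.** Let $\mathbb Q_\theta$ be the average over $j$ of the laws of the $n$ observations. Then
$$\chi^2(\mathbb Q_\theta,\mathbb P_0^n)=\kappa^{-2}\sum_{j,j'}\{(E_0\ell_{\theta j}\ell_{\theta j'})^n-1\}\le\frac{e^{3n\delta^2}-1}\kappa+e^{1/10}-1<\frac14.$$
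Each mixture is therefore within total variation distance $1/4$ of $\mathbb P_0^n$, so $\int\min(d\mathbb Q_+,d\mathbb Q_-)\ge1/2$. For any estimator,
$$\frac12\sum_{\theta=\pm1}\int|\check V-v-\theta\Delta|\,d\mathbb Q_\theta\ge|\Delta|\int\min(d\mathbb Q_+,d\mathbb Q_-)\ge\frac{|\Delta|}2.\qquad∎$$

## References

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2022). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. verw. Gebiete* 65, 181–237.

Chen, X., Lu, W., Yang, S. and Bandyopadhyay, D. (2024). Off-policy evaluation with irregularly-spaced, outcome-dependent observation times. arXiv:2409.09236.

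Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, C1–C68.

Chorowski, J. and Trabs, M. (2016). Spectral estimation for diffusions with random sampling times. *Stochastic Processes and their Applications* 126. arXiv:1503.00466.

Dong, L., Pullenayegum, E., Thiébaut, R. and Saarela, O. (2025). Estimating optimal dynamic treatment regimes using irregularly observed data: a target trial emulation and Bayesian joint modeling approach. arXiv:2502.02736.

Duffie, D. and Glynn, P. (2004). Estimation of continuous-time Markov processes sampled at random time intervals. *Econometrica* 72, 1773–1808.

Fine, N. J. and Wilf, H. S. (1965). Uniqueness theorems for periodic functions. *Proceedings of the American Mathematical Society* 16, 109–114.

Frees, E. W. (1994). Estimating densities of functions of observations. *Journal of the American Statistical Association* 89, 517–525.

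Guan, Q., Reich, B. J., Laber, E. B. and Bandyopadhyay, D. (2020). Bayesian nonparametric policy search with application to periodontal recall intervals. *Journal of the American Statistical Association* 115, 1066–1078.

Hua, W. et al. (2022). Personalized dynamic treatment regimes in continuous time: a Bayesian approach for optimizing clinical decisions with timing. *Bayesian Analysis* 17. arXiv:2007.04155.

Isbell, J. R. (1966). Epimorphisms and dominions. In *Proceedings of the Conference on Categorical Algebra*, 232–246. Springer.

Kallus, N. and Uehara, M. (2020). Doubly robust off-policy value and gradient estimation for deterministic policies. arXiv:2006.03900.

Metelli, A. M., Mazzolini, F., Bisi, L., Sabbioni, L. and Restelli, M. (2020). Control frequency adaptation via action persistence in batch reinforcement learning. *ICML*.

Uehara, M. and Sun, W. (2022). Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*.

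Wald, Y. et al. (2025). Time after time: deep-Q effect estimation for interventions on when and what to do. arXiv:2503.15890.
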